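\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hu}{\mathcal{H}_{\mathrm{u}}}
\newcommand{\Hi}{\mathcal{H}_{\mathrm{i}}}

\title{\bf Testing High-dimensional Uncorrelatedness Is Harder than Testing Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how hard it is to test that two $p$-dimensional random vectors are uncorrelated, given $n$ paired observations, when only bounded covariance spectra and moments of order $m>2$ are assumed. We find the minimax separation rate, up to constants and for all $n$, $p$ and $m$, under the null hypothesis of uncorrelatedness and under that of independence, against the same alternatives. For bounded coordinates, the smallest detectable squared Frobenius norm of the cross-covariance matrix is of order $\min\{p,p^{3/2}/n\}$ under the first null hypothesis and $\min\{p,p/n+p^2/n^2\}$ under the second. The difference also affects Gaussian data. When $p/n^4\to\infty$, we construct exactly uncorrelated vectors whose two samples are congruent with probability tending to one. It follows that no test of uncorrelatedness has asymptotic power above its size against Gaussian vectors that are perfectly correlated through an unknown rotation, although a test of independence detects them with a bounded number of observations. The optimal tests rest on a self-normalized deviation inequality that requires no variance.
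\end{abstract}

\section{Introduction}

Whether two high-dimensional random vectors are correlated is one of the first questions asked of paired data in genomics, economics and machine learning. Let $\Sigma$ be the cross-covariance matrix of $X,Y\in\mathbb{R}^p$ and let $Q=\tr(\Sigma\Sigma')$. Tests of $\Sigma=0$ have been built from unbiased estimators of $Q$ (Li and Chen, 2012; Yata and Aoshima, 2016) and from regularized canonical correlations (Yang and Pan, 2015; Li, 2026). A parallel literature tests independence with distances and kernels (Sz\'ekely and Rizzo, 2013; Gao et al., 2021). Zhu et al. (2020) showed that such statistics reduce to sums of squared sample covariances when $p$ grows quickly. Huang and Song (2026) take this as a reason to test uncorrelatedness directly. Using the random integration of Jiang et al. (2023), they obtain a weighted estimator of $Q$ whose null distribution is asymptotically normal however fast $p$ grows.

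These tests are calibrated under independence, under normality, or under a linear factor model in which uncorrelated vectors behave much like independent ones. The optimality theory for this problem is Gaussian, and gives the rate $Q\asymp p/n$ (Ramdas et al., 2016; Han and Shen, 2021). In fixed dimension little is lost by this, since studentization turns a test of independence into an asymptotically valid test of uncorrelatedness (DiCiccio and Romano, 2017). In high dimension, size distortions outside the factor model have been reported for a related white noise test (Chang et al., 2026). To our knowledge, it has not been determined what any test can achieve when the null hypothesis is uncorrelatedness itself.

We answer this question for distributions with bounded covariance spectra and bounded moments of order $m\in(2,\infty]$. There are three results. First, we find the minimax rate for testing uncorrelatedness. It improves with $m$ until $m=6$, and then stays at $\min\{p,p^{3/2}/n\}$, even for bounded coordinates. Second, we find the minimax rate for testing independence against the same alternatives. For every $m$ it is polynomially smaller over a range of sample sizes. Third, we show that when $p/n^4\to\infty$, validity under uncorrelatedness costs all power against Gaussian alternatives with equal canonical correlations and unknown canonical directions. This includes the case in which $Y$ is an exact rotation of $X$. Thus a test of uncorrelatedness that is both valid and powerful for arbitrary $p/n$ cannot exist under moment and spectral conditions of this kind.

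The third result is in the spirit of Bahadur and Savage (1956) and Shah and Peters (2020), but its mechanism is different. The vectors we construct have bounded norms and bounded spectra, so there are no outlying observations. What the sample misses is a rare kind of \emph{pair} of observations. Some of our other tools are borrowed. The minimax lower bounds use sign perturbations as in Paninski (2008), and collision arguments familiar from discrete distribution testing (Batu et al., 2001). The upper bounds use a split-sample statistic as in Kim and Ramdas (2024), and they separate exceptional points from exceptional pairs, as is done for moments of $U$-statistics by Klass and Nowicki (1997) and Gin\'e et al. (2000). The usual analysis of power through the variance under the alternative (e.g., Kim et al., 2022) cannot separate our two rates, because that variance can be as large under the alternative as under uncorrelatedness. We replace it with a self-normalized inequality.

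Section 2 defines the hypotheses and the tests. Section 3 states the main results, Section 4 draws consequences for existing tests, and Section 5 concludes. All proofs are in the appendices. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\xi\|_r=(\E|\xi|^r)^{1/r}$, and $\I$ for an indicator. The error level $\alpha\in(0,1/2)$ is fixed. Unless stated otherwise, the constants $c$, $C$ and those implicit in $\asymp$ depend only on $m$ and $\alpha$. For $m=\infty$, exponents are read as limits.

\section{Testing procedures}

Let $\{(X_i,Y_i)\}_{i=1}^n$, $n\geq4$, be independent copies of $(X,Y)$. The vectors have unknown means $\mu_1,\mu_2$, variance matrices $\Sigma_1,\Sigma_2$ and cross-covariance matrix $\Sigma$. We work with $Q=\tr(\Sigma\Sigma')$. The weighted quantity $\tr(W\Sigma W\Sigma')$ of Huang and Song (2026) is the value of $Q$ for $(W^{1/2}X,W^{1/2}Y)$.

\begin{assumption}\label{A1}
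For some $m\in(2,\infty]$ and $L>0$,
\[
\Sigma_1\preceq L^2I_p,\quad \Sigma_2\preceq L^2I_p,\quad \|X-\mu_1\|_m\leq L\sqrt p,\quad \|Y-\mu_2\|_m\leq L\sqrt p .
\]
\end{assumption}

Denote this class of laws by $\mathcal{P}_m(L)$. By Minkowski's inequality, the last two conditions hold if each centered coordinate has $\|\cdot\|_m$ at most $L$. No independence of coordinates or latent factors is required. For example, the class contains bounded orthonormal basis expansions of a low-dimensional variable. Every law in it has $Q\leq L^4p$. We compare the null hypotheses
\[
\Hu=\{P\in\mathcal{P}_m(L):\Sigma=0\},\qquad
\Hi=\{P\in\mathcal{P}_m(L): X\text{ and }Y\text{ are independent}\}.
\]
For either of them, let $Q^*(\mathcal{H})$ be the infimum of all $q>0$ for which some test has size at most $\alpha$ on $\mathcal{H}$ and power at least $1-\alpha$ at every $P\in\mathcal{P}_m(L)$ with $Q\geq q$.

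To remove the means, let $N=\lfloor n/4\rfloor$ and
\[
A_i=\frac{X_{2i}-X_{2i-1}}{\sqrt2},\quad B_i=\frac{Y_{2i}-Y_{2i-1}}{\sqrt2},\quad V_i=A_iB_i',\qquad i=1,\ldots,2N.
\]
Then $\E V_i=\Sigma$. For $1\leq i,j\leq N$ put $K_{ij}=\langle V_i,V_{N+j}\rangle=(A_i'A_{N+j})(B_i'B_{N+j})$, write $K=K_{11}$, and define
\begin{equation}\label{stats}
\hat Q=\frac1{N^2}\sum_{i,j}K_{ij},\qquad
\hat S=\frac1{N^2}\Big(\sum_{i,j}K_{ij}^2\Big)^{1/2},\qquad
\hat M=\Big(\frac1{2N}\sum_{i=1}^{2N}|V_i|^m\Big)^{1/m}.
\end{equation}
For $m=\infty$, $\hat M=\max_i|V_i|$. The statistic $\hat Q$ is unbiased for $Q$, and $\hat S$ is a standard error that does not presuppose independence. The tests and their rates involve the quantities
\begin{equation}\label{abc}
\nu_n=p\,n^{2/m-1},\quad
a_n=p\Big(\frac p{n^2}\Big)^{\frac{m-1}{m+1}},\quad
c_n=p\Big(\frac p{n^2}\Big)^{\frac{m-2}{m+2}},\quad
b_n=\min\{p,c_n,\nu_n^2\}.
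\end{equation}
With constants $C_1,C_2$ to be fixed, our tests of uncorrelatedness and of independence are
\begin{align}
\phi_{\mathrm u}&=\I\big\{\hat Q>C_1(\hat S+L^4b_n)\big\},\label{phiu}\\
\phi_{\mathrm i}&=\I\big\{\max(\hat Q,\hat S)>C_2L^4p/n\ \text{ or }\ \hat M>C_2L^2p\big\}.\label{phii}
\end{align}
The two tests use $\hat S$ in opposite ways. Under uncorrelatedness a large standard error is a nuisance, and it raises the critical value. Under independence it is itself a reason to reject. The term $b_n$ allows for pairs of observations that are too rare to appear in the sample.

\section{Minimax theory}

\subsection{Size and power}

For an integrable random variable $\xi$ and $\epsilon\in(0,1]$, define
\[
\beta_\epsilon(\xi)=\inf_{t\geq0}\big\{\epsilon t+\E(|\xi|-t)_+\big\}.
\]
This bounds the contribution to $\E|\xi|$ of any event of probability $\epsilon$. All our upper bounds come from the following inequality.

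\begin{lemma}\label{L31}
Let $V_1,\ldots,V_{2N}$ be i.i.d.\ integrable vectors in a Euclidean space. Let $\theta=|\E V_1|^2$, and define $\hat Q,\hat S$ by \eqref{stats} with $K_{ij}=\langle V_i,V_{N+j}\rangle$. For every $\eta\in(0,1)$ there is a constant $C_\eta$, depending only on $\eta$, such that with probability at least $1-\eta$,
\[
|\hat Q-\theta|\leq\theta/2+C_\eta\big\{\hat S+\beta_{1/N^2}(K)\big\}.
\]
\end{lemma}

The variance of $\hat Q$ does not appear, and it may be infinite. Apart from the observed fluctuation $\hat S$, the only charge is for events of probability $1/N^2$.

\begin{theorem}\label{T31}
The constants $C_1,C_2$ can be chosen, depending only on $m$ and $\alpha$, so that the following hold for all $n\geq4$ and $p\geq1$.

(1) The test $\phi_{\mathrm u}$ has size at most $\alpha$ on $\Hu$, and $\phi_{\mathrm i}$ has size at most $\alpha$ on $\Hi$.

(2) Let $P$ be any law with finite second moments, and let $r\in[1,2]$. Then $\phi_{\mathrm u}$ has power at least $1-\alpha$ if $Q\geq C(L^4b_n+\|K\|_rn^{2/r-2})$. So does $\phi_{\mathrm i}$ if $Q\geq C(L^4p/n+\|K\|_rn^{2/r-2})$.
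\end{theorem}

Part (2) shows that $\phi_{\mathrm u}$ adapts to regular alternatives. If all one-dimensional projections of the centered vectors have bounded fourth moments, then $\|K\|_2=O(p)$. For $m=\infty$ and fixed $L$, the test then detects $Q$ of order $p/n+p^2/n^2$. Hence, when $n\geq p$, it attains the Gaussian rate on Gaussian data while remaining valid on all of $\Hu$.

\subsection{Separation rates}

\begin{theorem}\label{T32}
For all $n\geq4$ and $p\geq1$, $Q^*(\Hu)\asymp L^4\psi_{\mathrm u}$, where
\[
\psi_{\mathrm u}=
\begin{cases}
\min\{p,\ c_n,\ \nu_n^2\}, & 2<m\leq4,\\
\min\{p,\ c_n,\ p^{m/(m-2)}/n\}, & 4\leq m\leq6,\\
\min\{p,\ p^{3/2}/n\}, & 6\leq m\leq\infty.
\end{cases}
\]
The rate is attained by $\phi_{\mathrm u}$.
\end{theorem}

Thus moments beyond the sixth are of no help, and for $n\geq\sqrt p$ the rate exceeds the Gaussian rate $p/n$ by a factor of at least $\sqrt p$.

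\begin{theorem}\label{T33}
For all $n\geq4$ and $p\geq1$, $Q^*(\Hi)\asymp L^4\psi_{\mathrm i}$, where
\[
\psi_{\mathrm i}=\min\big\{p,\ \ p/n+a_n+\min(\nu_n,\nu_n^2)\big\}.
\]
The rate is attained by $\phi_{\mathrm i}$.
\end{theorem}

The term $p/n$ is ordinary sampling noise. The term $a_n$ comes from dependence that is visible only when two observations nearly coincide. The last term comes from large observations that occur with probability of order $1/n$. The two theorems concern the same alternatives, so their comparison isolates the cost of the larger null hypothesis.

\begin{corollary}\label{C31}
Let $n=\lceil p^\gamma\rceil$ with $\gamma>1/2$. If $\gamma<m/(m-2)$, or if $m>6$, then $Q^*(\Hu)/Q^*(\Hi)$ grows as a positive power of $p$. For $m=\infty$ and all $n\geq\sqrt p$, the ratio is of order $\min\{n/\sqrt p,\sqrt p\}$.
\end{corollary}

The rates are unchanged if the moment bound is imposed on each coordinate. They are also unchanged if the eigenvalues of $\Sigma_1$ and $\Sigma_2$ are required to be at least $L^2/4$. Both facts are checked after the proof of Theorem \ref{T33}.

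\subsection{Gaussian alternatives in very high dimension}

A minimax rate may be driven by unusual alternatives. One could still hope for a test that is valid on $\Hu$ and keeps its usual power on Gaussian data. The next theorem rules this out when $p$ is large. For an orthogonal matrix $O$ and $\delta\in[0,1]$, let $G_{\delta,O}$ be the centered Gaussian law with $\Sigma_1=\Sigma_2=I_p$ and $\Sigma=\delta O$. All its canonical correlations equal $\delta$, and $\delta=1$ means $X=OY$. Let $dO$ denote the Haar probability measure.

\begin{theorem}\label{T34}
Suppose that $L\geq12$ and $n^4/p\to0$.

(1) There are laws in $\mathcal{P}_\infty(12)$ with $\Sigma=0$ under which, with probability tending to one, $X_i'X_j=Y_i'Y_j$ for all $1\leq i,j\leq n$.

(2) For every $m\in(2,\infty]$ and every sequence of tests $\phi_n$,
\begin{equation}\label{nopower}
\sup_{0\leq\delta\leq1}\int\E_{G_{\delta,O}}(\phi_n)\,dO\ \leq\ \sup_{P\in\Hu}\E_P(\phi_n)+o(1).
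\end{equation}
For $m<\infty$, this remains true if the supremum on the right is restricted to laws whose coordinates all have $\|\cdot\|_m$ at most a constant depending only on $m$.
\end{theorem}

For a rotation-invariant test, the integral in \eqref{nopower} equals the power at every $O$. In contrast, Theorem \ref{T31}(2) with $r=2$ shows that $\phi_{\mathrm i}$ detects $G_{\delta,O}$ in every dimension once $n\delta^2$ exceeds a constant depending on $L$, $m$ and $\alpha$.

The construction arranges coordinates in a square grid with side of order $\sqrt p$. Let $U_1$ be supported on a random row, $U_2$ on a random column and $U_3$ on a random cell. Apart from a term that adjusts the norms,
\[
X=U_1+U_2+U_3,\qquad Y=U_1+U_2-U_3 .
\]
We scale $U_3$ so that its variance matrix equals that of $U_1+U_2$, which gives $\Sigma=0$. The row of one observation always meets the column of another, so $U_1$ and $U_2$ contribute to every inner product. When $n^2\ll\sqrt p$, the cell of one observation meets no part of any other. The sample therefore shows the positive part of the covariance and none of the negative part that cancels it.

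\section{Implications for existing tests}

Under the laws of Theorem \ref{T34}(1), the two matrices of interpoint distances coincide with probability tending to one. The sample distance correlation then equals one, although $\Sigma=0$. So the reduction of distance covariance to \emph{sample} covariances does not make it a test about the \emph{population} covariance. The same applies to the statistic $\hat T_n$ of Huang and Song (2026).

\begin{corollary}\label{C41}
Suppose that $n^4/p\to0$ and $W\succeq I_p$. There are laws in $\mathcal{P}_\infty(12)$ with $\Sigma=0$, $\tr((W\Sigma_k)^2)\to\infty$ and $\tr((W\Sigma_k)^4)=o(\tr^2((W\Sigma_k)^2))$ for $k=1,2$, under which
\[
\P\big\{\hat T_n=\sqrt{n(n-1)/2}\big\}\longrightarrow1 .
\]
\end{corollary}

The nominal $5\%$ test therefore rejects with probability tending to one. This does not contradict their limit theorem. It shows that their factor model, which these laws violate, cannot be replaced by moment and spectral conditions of the kind in Assumption \ref{A1}. By Theorem \ref{T34}(2), no other calibration can restore the size and keep the power. Table \ref{tab} summarizes the sample sizes that follow from Section 3.

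\begin{table}[ht]
\centering
\caption{Order of the required sample size for $m=\infty$ and fixed $L\geq12$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Alternatives & Independence & Uncorrelatedness\\
\midrule
All $G_{1,O}$ & $1$ & between $p^{1/4}$ and $p^{1/2}$\\
All $P\in\mathcal{P}_\infty(L)$ with $Q\geq cp$ & $p^{1/2}$ & $p^{1/2}$\\
All $P\in\mathcal{P}_\infty(L)$ with $Q\geq c$ & $p$ & $p^{3/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

This paper gives the minimax rates for testing uncorrelatedness and for testing independence of two high-dimensional vectors under moment and spectral conditions. The rates differ by a power of the dimension. When $p/n^4\to\infty$, a valid test of uncorrelatedness cannot even detect perfect Gaussian correlation in unknown directions. In that regime, a rejection by a standard test is evidence of dependence, and reading it as evidence of correlation requires further assumptions.

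Several questions remain open. For the alternatives $G_{1,O}$ we have located the required sample size only between $p^{1/4}$ and $p^{1/2}$. Our constants $C_1,C_2$ come from Markov's inequality and are too conservative for routine use. It would also be useful to know the rates for vectors of unequal dimensions.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. \textit{Annals of Mathematical Statistics 27}, 1115--1122.

Batu, T., E. Fischer, L. Fortnow, R. Kumar, R. Rubinfeld, and P. White (2001). Testing random variables for independence and identity. \textit{42nd IEEE Symposium on Foundations of Computer Science}, 442--451.

Bubeck, S., J. Ding, R. Eldan, and M. Z. R\'acz (2016). Testing for high-dimensional geometry in random graphs. \textit{Random Structures \& Algorithms 49}, 503--532.

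Chang, J., J. He, W. Li, and C. Lin (2026). An adaptive $L_2$-type test for high-dimensional white noise. arXiv:2609.33418.

DiCiccio, C. J. and J. P. Romano (2017). Robust permutation tests for correlation and regression coefficients. \textit{Journal of the American Statistical Association 112}, 1211--1220.

Gao, L., Y. Fan, J. Lv, and Q.-M. Shao (2021). Asymptotic distributions of high-dimensional distance correlation inference. \textit{Annals of Statistics 49}, 1999--2020.

Gin\'e, E., R. Lata{\l}a, and J. Zinn (2000). Exponential and moment inequalities for $U$-statistics. \textit{High Dimensional Probability II}, 13--38.

Han, Q. and Y. Shen (2021). Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725.

Huang, S. and X. Song (2026). Paired sample tests for high-dimensional uncorrelatedness via random integration. arXiv:2606.15636.

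Jiang, T. and D. Li (2015). Approximation of rectangular beta-Laguerre ensembles and large deviations. \textit{Journal of Theoretical Probability 28}, 804--847.

Jiang, Y., C. Wen, Y. Jiang, X. Wang, and H. Zhang (2023). Use of random integration to test equality of high dimensional covariance matrices. \textit{Statistica Sinica 33}, 2359--2380.

Kim, I., S. Balakrishnan, and L. Wasserman (2022). Minimax optimality of permutation tests. \textit{Annals of Statistics 50}, 225--251.

Kim, I. and A. Ramdas (2024). Dimension-agnostic inference using cross $U$-statistics. \textit{Bernoulli 30}, 683--711.

Klass, M. J. and K. Nowicki (1997). Order of magnitude bounds for expectations of $\Delta_2$-functions of nonnegative random bilinear forms and generalized $U$-statistics. \textit{Annals of Probability 25}, 1471--1501.

Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.

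Li, J. and S. X. Chen (2012). Two sample tests for high-dimensional covariance matrices. \textit{Annals of Statistics 40}, 908--940.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. \textit{IEEE Transactions on Information Theory 54}, 4750--4755.

Ramdas, A., D. Isenberg, A. Singh, and L. Wasserman (2016). Minimax lower bounds for linear independence testing. arXiv:1601.06259.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \textit{Annals of Statistics 48}, 1514--1538.

Sz\'ekely, G. J. and M. L. Rizzo (2013). The distance correlation $t$-test of independence in high dimension. \textit{Journal of Multivariate Analysis 117}, 193--213.

Vershynin, R. (2018). \textit{High-Dimensional Probability}. Cambridge University Press.

Yang, Y. and G. Pan (2015). Independence test for high dimensional data based on regularized canonical correlation coefficients. \textit{Annals of Statistics 43}, 467--500.

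Yata, K. and M. Aoshima (2016). High-dimensional inference on covariance structures via the extended cross-data-matrix methodology. \textit{Journal of Multivariate Analysis 151}, 151--166.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. \textit{Annals of Statistics 48}, 3366--3394.
\par}

\appendix

\section{Preliminary lemmas}

Multiplying $X$ and $Y$ by a constant multiplies $Q$ by its fourth power. We may therefore take $L=1$ in the proofs of Theorems \ref{T31}--\ref{T33}, and use laws in $\mathcal{P}_m(C)$ for the lower bounds. We write $e_k$ for the coordinate vectors, and a \emph{sign} is a uniform variable on $\{-1,1\}$. With $n_m=p^{m/(m-2)}$,
\begin{equation}\label{nm}
\nu_n=(n_m/n)^{(m-2)/m},\qquad c_n=(n_m/n)^{2(m-2)/(m+2)}.
\end{equation}

\begin{lemma}\label{LA1}
(1) If $\P(\mathscr{A})\leq k\epsilon$ with $k\geq1$, then $\E|\xi|\I(\mathscr{A})\leq k\beta_\epsilon(\xi)$. Moreover, $\epsilon\E|\xi|\leq\beta_\epsilon(\xi)\leq2\|\xi\|_r\epsilon^{1-1/r}$ for $1\leq r\leq\infty$.

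(2) If $S\geq0$ and $\Var(S)\leq v\E S$ with $v\geq1$, then $\P(S\leq1)\leq4v/\E S$.

(3) If $Z,\tilde Z$ are i.i.d.\ integrable vectors and $u$ is fixed, then $|\E Z|^2\leq\E|\langle Z,\tilde Z\rangle|$ and $\E|\langle Z,u\rangle|\leq|u|(\E|\langle Z,\tilde Z\rangle|)^{1/2}$.
\end{lemma}

\begin{proof}
For (1), use $|\xi|\I(\mathscr{A})\leq t\I(\mathscr{A})+(|\xi|-t)_+$. The lower bound on $\beta_\epsilon$ follows from $|\xi|\leq t+(|\xi|-t)_+$, and the upper bound from the choice $t=\|\xi\|_r\epsilon^{-1/r}$. Part (2) is trivial if $\E S<2$, and is Chebyshev's inequality otherwise. For (3), any function $f$ with $|f|\leq1$ satisfies
\[
|\E f(Z)Z|^2=\E f(Z)f(\tilde Z)\langle Z,\tilde Z\rangle\leq\E|\langle Z,\tilde Z\rangle|.
\]
Take $f=1$, and then $f(z)=\operatorname{sign}\langle z,u\rangle$.
\end{proof}

\begin{lemma}\label{LA2}
Let $\xi,\xi_1,\ldots,\xi_N$ be i.i.d.\ and integrable, and let $\gamma\in(0,1)$. With probability at least $1-2\gamma$,
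\[
\Big|\sum_j\xi_j-N\E\xi\Big|\leq10\gamma^{-2}\Big\{\Big(\sum_j\xi_j^2\Big)^{1/2}+N\beta_{1/N}(\xi)\Big\}.
\]
\end{lemma}

\begin{proof}
We may assume $\beta=\beta_{1/N}(\xi)>0$. Let $q$ be a $\gamma$-quantile of $(\sum_j\xi_j^2)^{1/2}$ and put $\ell=q+N\beta$. The sum $S=\sum_j\min(\xi_j^2/\ell^2,1)$ has $\Var(S)\leq\E S$ and $\P(S\leq1)\geq\gamma$. Hence $\E S\leq4/\gamma$ by Lemma \ref{LA1}(2). This gives
\[
N\E\xi^2\I(|\xi|\leq\ell)\leq4\ell^2/\gamma,\qquad \P(|\xi|>\ell)\leq4/(\gamma N).
\]
By Lemma \ref{LA1}(1), $\E|\xi|\I(|\xi|>\ell)\leq4\beta/\gamma$. Therefore
\[
\E\Big|\sum_j\xi_j-N\E\xi\Big|\leq2\ell/\sqrt\gamma+8N\beta/\gamma\leq10\ell/\gamma .
\]
Apply Markov's inequality, and note that $q\leq(\sum_j\xi_j^2)^{1/2}$ with probability at least $1-\gamma$.
\end{proof}

\begin{lemma}\label{LA3}
Let $P\in\mathcal{P}_m(1)$, and write $V=V_1$, $\tilde V=V_{N+1}$.

(1) $\|K\|_1\leq p$, $\ \|K\|_{(m+2)/4}\leq Cp^{2m/(m+2)}$ and $\|K\|_{m/2}\leq4p^2$. Consequently, $\beta_{1/N^2}(K)\leq Cb_n$.

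(2) If $4\leq m\leq6$, then $\|K\|_2\leq Cn_m$.

(3) If $m<\infty$ and $\E|V|^m\I(|V|\leq\ell)\leq kp^m$, then $K^0=K\I(|V|\leq\ell,|\tilde V|\leq\ell)$ satisfies $\E|K^0|^{(m+1)/2}\leq2kp^m$.
\end{lemma}

\begin{proof}
Write $V=AB'$, $\tilde V=\tilde A\tilde B'$ and $K=gh$, where $g=A'\tilde A$ and $h=B'\tilde B$. Then $\|A\|_m\leq\sqrt{2p}$ and $\E(g^2\mid V)\leq|A|^2$, and likewise for $B$ and $h$. By the Cauchy--Schwarz inequality, $\|K\|_r\leq\|g\|_{2r}\|h\|_{2r}$. The first and third bounds in (1) follow from $\E g^2=\tr(\Sigma_1^2)\leq p$ and $|g|\leq|A||\tilde A|$. For the second, which coincides with the third when $m=\infty$, symmetry gives
\[
\E|g|^{(m+2)/2}\leq\E\big[g^2\max(|A|,|\tilde A|)^{m-2}\big]\leq2\E\big[g^2|A|^{m-2}\big]\leq2\E|A|^m\leq Cp^{m/2}.
\]
The bound on $\beta_{1/N^2}(K)$ is Lemma \ref{LA1}(1) with these three values of $r$.

For (2), interpolate between $(m+2)/4\leq2\leq m/2$. The weight on the first norm is $(m-4)(m+2)/\{4(m-2)\}$, so the exponent of $p$ is $2-(m-4)/(m-2)=m/(m-2)$.

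For (3), note that $\E(|K|\mid V)\leq|A||B|=|V|$ and $|K|\leq\max(|V|,|\tilde V|)^2$. By symmetry,
\[
\E|K^0|^{(m+1)/2}\leq2\E\big[|K||V|^{m-1}\I(|V|\leq\ell)\big]\leq2kp^m.\qedhere
\]
\end{proof}

The next two lemmas use the standard reduction. If a mixture of $n$-fold products of laws with $Q\geq q$ is at total variation distance less than $1-2\alpha$ from $P_0^{\otimes n}$ for some $P_0\in\mathcal{H}$, then $Q^*(\mathcal{H})\geq q$. In both proofs $\eta=(1-2\alpha)/5$.

\begin{lemma}\label{LA4}
For $L=1$, $Q^*(\Hi)\geq c\min(1,p/n)$. Moreover, for every integer $1\leq J\leq p$,
\[
Q^*(\Hu)\geq c\min\big\{J,\ (n_m/n)J^{1/2-2/(m-2)}\big\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal{C}$ be a set of $J$ index pairs $(k,l)$, let $\pi\leq1/J$ and $\tau>0$, and let $s\in\{-1,1\}^{\mathcal{C}}$. Select each $(k,l)\in\mathcal{C}$ with probability $\pi$ and set $(X,Y)=\sqrt\tau(\varepsilon e_k,\varepsilon'e_l)$. Here $(\varepsilon,\varepsilon')\in\{-1,1\}^2$ has probabilities $(1+\delta s_{kl}\varepsilon\varepsilon')/4$. With the remaining probability set $X=Y=0$. The marginal laws do not depend on $(\delta,s)$, and $Q=J\pi^2\tau^2\delta^2$.

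Let $P_0$ correspond to $\delta=0$. For independent uniform $s,\tilde s$, the chi-square divergence of the mixture from $P_0^{\otimes n}$ is
\[
\E\Big(1+\pi\delta^2\sum_{\mathcal{C}}s_{kl}\tilde s_{kl}\Big)^n-1\leq\exp(Jn^2\pi^2\delta^4/2)-1 .
\]
Take $\delta^2=\eta\min\{1,1/(n\pi\sqrt J)\}$. The total variation distance is then at most $\eta$, and
\[
Q=\eta\pi\tau^2\min(J\pi,\sqrt J/n).
\]
For the first claim, use all $p^2$ pairs with $\pi=p^{-2}$ and $\tau=p$. Then $P_0\in\Hi$. For the second, use the pairs $(k,k)$ with $k\leq J$, and take $\tau=n_mJ^{-2/(m-2)}\geq p$ and $\pi=1/\tau$. Then $\Sigma_1=\Sigma_2\preceq I_p$, $\|X\|_m=\|Y\|_m=\sqrt p$ and $P_0\in\Hu$.
\end{proof}

\begin{lemma}\label{LA5}
For $L=1$, $Q^*(\Hi)\geq c\min(\nu_n,\nu_n^2)$ and $Q^*(\Hi)\geq c\min(p,a_n)$.
\end{lemma}

\begin{proof}
Let $J=\lceil\nu_n\rceil\leq p$. With probability $\eta/n$, let $X=Y=\varepsilon(n\nu_n)^{1/2}e_k$, where $\varepsilon$ is a sign and $k$ is uniform on $\{1,\ldots,J\}$. Otherwise let $X=Y=0$. This law is in $\mathcal{P}_m(1)$ and has $Q=\eta^2\nu_n^2/J$. The sample is identically zero with probability at least $1-\eta$. This proves the first bound.

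For the second we may assume $n^2\geq p$, since $Q^*$ is nonincreasing in $n$ and $a_n\geq p/4$ at $n=\lceil\sqrt p\rceil$. Put $t=(n^2/p)^{1/(m+1)}$ and $\epsilon=t^{-m}$, with $t=\epsilon=1$ if $m=\infty$. Then
\[
a_n=(tp/n)^2\leq\nu_n^2,\qquad n^2\epsilon\geq tp,\qquad \epsilon t\leq1 .
\]
If $n\epsilon<1$, then $a_n\leq\min(1,\nu_n^2)$. If $p^2<8/\eta$, then $\nu_n\leq p\leq C$. In both cases $a_n\leq C\min(\nu_n,\nu_n^2)$ and the first bound suffices. So assume $n\epsilon\geq1$ and $p^2\geq8/\eta$.

Let $R,R^*$ be independent, each equal to $\sqrt t$ with probability $\sqrt\epsilon$ and to $0$ otherwise. Then $\|R\|_m=1$. Let $P_0$ be the law of $(R\xi,R^*\xi^*)$, where $\xi,\xi^*$ are independent and uniform on $\{-1,1\}^p$. Then $P_0\in\Hi$.

Now put $J=\lceil n^2\epsilon^2/\eta\rceil\leq2n^2\epsilon^2/\eta$, and draw $\zeta=\{(\zeta_l,\zeta_l^*)\}_{l\leq J}$ as independent copies of $(\xi,\xi^*)$. Define $P_\zeta$ in the same way as $P_0$, except that on the event $RR^*\neq0$ we set $(X,Y)=\sqrt t\,\varepsilon(\zeta_l,\zeta_l^*)$, with a sign $\varepsilon$ and a uniform label $l$. Under $P_\zeta$ the means vanish, $\|X\|_m=\|Y\|_m=\sqrt p$, and
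\[
\Sigma_1\preceq I_p+\frac{\epsilon t}J\sum_l\zeta_l\zeta_l',\qquad \Sigma=\frac{\epsilon t}J\sum_l\zeta_l\zeta_l^{*\prime}.
\]
A $J\times p$ matrix of independent signs has operator norm at most $C(\sqrt J+\sqrt p)$ with probability at least $1-\eta$ (Vershynin, 2018, Theorem 4.4.5). Since $J\geq\epsilon tp$ and $\epsilon t\leq1$, this gives $\Sigma_1\preceq CI_p$, and likewise for $\Sigma_2$. Next, $|\sum_l\zeta_l\zeta_l^{*\prime}|^2$ has mean $Jp^2$ and variance $2J(J-1)p^2$. It is therefore at least $Jp^2/2$ with probability at least $1-8/p^2$. Thus, outside a set of $\zeta$ of probability at most $3\eta$,
\[
P_\zeta\in\mathcal{P}_m(C),\qquad Q\geq\frac{\epsilon^2t^2p^2}{2J}\geq\frac{\eta a_n}4 .
\]
Finally, two observations use the same label with probability at most $n^2\epsilon^2/(2J)\leq\eta/2$. Given all the values of $R,R^*$ and distinct labels, the sample from the mixture over $\zeta$ has the same conditional law as under $P_0^{\otimes n}$. After the exceptional $\zeta$ are discarded, the total variation distance is at most $4\eta<1-2\alpha$.
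\end{proof}

Let $\mathsf{M}$ be a symmetric $n\times n$ matrix with independent entries that are $\mathcal{N}(p,2p)$ on the diagonal and $\mathcal{N}(0,p)$ above it.

\begin{lemma}\label{LA6}
For $p\geq576$ there is a centered law in $\mathcal{P}_\infty(12)$ with $\Sigma=0$ and $p/2\leq|X|^2=|Y|^2\leq2p$ that has the following property. For every $n$, the pair of Gram matrices $((X_i'X_j),(Y_i'Y_j))$ is within total variation distance $Cn^2/\sqrt p$ of $(\mathsf{M},\mathsf{M})$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Let $d=\lfloor\sqrt p/24\rfloor\geq\sqrt p/48$ and $\kappa=(p/2)^{1/4}$. Write $\mathbb{R}^p=(\mathbb{R}^d\otimes\mathbb{R}^d)\oplus\mathbb{R}^{p-d^2}$. Take the following independent variables:
\begin{itemize}
\item indices $a,b,k,l$ uniform on $\{1,\ldots,d\}$, and $u$ uniform on $\{1,\ldots,p-d^2\}$;
\item signs $\varepsilon_0,\varepsilon_1,\varepsilon_2$, and $\sigma$ uniform on $\{-1,1\}^d$;
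\item $g\sim\mathcal{N}(0,I_d)$ conditioned on $|g|^2\leq2d$, so that $\E gg'=\vartheta I_d$ with $\vartheta\leq1$;
\item $R\sim\mathcal{N}(p,2p)$ conditioned on $p/2\leq R\leq2p$.
\end{itemize}
Define
\[
U_1=\kappa\,e_a\otimes g,\qquad U_2=\kappa\,\sigma\otimes e_b,\qquad U_3=\varepsilon_0\kappa\sqrt{(1+\vartheta)d}\ e_k\otimes e_l,
\]
and $U_\pm=U_1+U_2\pm U_3$. By the triangle inequality, $|U_\pm|^2\leq16\kappa^2d\leq p/2$. We may therefore set
\[
X=\big(U_+,\ \varepsilon_1(R-|U_+|^2)^{1/2}e_u\big),\qquad Y=\big(U_-,\ \varepsilon_2(R-|U_-|^2)^{1/2}e_u\big).
\]
Then $|X|^2=|Y|^2=R$. The vectors $U_1,U_2,U_3$ are independent and centered. Their variance matrices are $\vartheta$, $1$ and $1+\vartheta$ times $(\kappa^2/d)I_{d^2}$. Hence $\E U_+U_-'=0$. The other blocks of $\Sigma$ vanish because of $\varepsilon_1$ and $\varepsilon_2$, so $\Sigma=0$. The matrices $\Sigma_1,\Sigma_2$ are block diagonal, with blocks of operator norm at most $4\kappa^2/d\leq144$ and $2p/(p-d^2)\leq4$. So the law is in $\mathcal{P}_\infty(12)$.

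Now take $n$ copies. With probability at least $1-Cn^2/\sqrt p$, the $2n$ row indices $a_i,k_i$ are distinct, the $2n$ column indices $b_i,l_i$ are distinct, and the $u_i$ are distinct. On this event, for $i\neq j$, the only overlaps are between a row of one observation and a column of the other. Hence
\[
X_i'X_j=Y_i'Y_j=\kappa^2\big(g_{i,b_j}\sigma_{j,a_i}+g_{j,b_i}\sigma_{i,a_j}\big),\qquad |X_i|^2=|Y_i|^2=R_i .
\]
By Chebyshev's inequality, the $g_i$ and $R_i$ can be coupled with their unconditioned versions so that all agree with probability at least $1-n(2/d+8/p)$. Substitute these versions in the right-hand sides, and condition on the indices and on the $\sigma_i$. Since the $b_j$ are distinct, the variables $g_{i,b_j}$, $i\neq j$, are independent standard normal. As $2\kappa^4=p$, the resulting matrix has the law of $\mathsf{M}$.
\end{proof}

\section{Proof of main results}

\begin{proof}[\textbf{Proof of Lemma \ref{L31}}]
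Here $C$ depends only on $\eta$. Let $V,\tilde V$ be independent copies of $V_1$, and put $\mu=\E V$, $\gamma=\eta/9$ and $\beta=\beta_{1/N^2}(K)$. If $\beta=0$, then $K=0$ almost surely and there is nothing to prove. Otherwise let $q$ be a $\gamma$-quantile of $\hat S$, and put $s=q+\beta$ and $\lambda=N^2s$. The function $\varphi(v,w)=\min(\langle v,w\rangle^2/\lambda^2,1)$ satisfies
\begin{equation}\label{small}
\P\Big\{\sum_{i,j}\varphi(V_i,V_{N+j})\leq1\Big\}\geq\gamma .
\end{equation}

\emph{Step 1: exceptional points.} Let $\mathcal{B}=\{v:N\E\varphi(v,\tilde V)>8/\gamma\}$. For $v\in\mathcal{B}$, Lemma \ref{LA1}(2) gives $\P\{\sum_j\varphi(v,V_{N+j})\leq1\}\leq\gamma/2$. Conditioning on $V_1,\ldots,V_N$ in \eqref{small} yields $\gamma\leq\{1-\P(V\in\mathcal{B})\}^N+\gamma/2$. Hence
\begin{equation}\label{bad}
\P(V\in\mathcal{B})\leq\log(2/\gamma)/N .
\end{equation}
Split $V=G+H$, where $H=V\I(V\in\mathcal{B})$, and let $g=\E G$. By \eqref{bad} and Lemma \ref{LA1}(1) and (3),
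\begin{equation}\label{HH}
\E|\langle H,\tilde H\rangle|\leq C\beta,\qquad|\mu-g|^2\leq C\beta,\qquad\E|\langle H,\mu\rangle|\leq C\sqrt{\theta\beta}.
\end{equation}
Let a bar with subscript 1 or 2 denote the average over the first or the second half of the sample. Then
\begin{equation}\label{decomp}
\hat Q=\langle\bar G_1,\bar G_2\rangle-\langle\bar H_1,\bar H_2\rangle+\langle\bar H_1,\bar V_2\rangle+\langle\bar V_1,\bar H_2\rangle .
\end{equation}

\emph{Step 2: the first two terms.} Let $S=\sum_{i,j}\varphi(G_i,G_{N+j})$. Terms with no common index are independent, and $N\E\{\varphi(G,\tilde G)\mid G\}\leq8/\gamma$. Thus $\Var(S)\leq(1+16/\gamma)\E S$. Since $S$ is at most the sum in \eqref{small}, Lemma \ref{LA1}(2) gives $\E S\leq C$.

Write $\langle G,\tilde G\rangle=K'+K''$, where $K'$ is the part with absolute value at most $\lambda$. Then $\|K'\|_2\leq C\lambda/N$ and $\P(K''\neq0)\leq C/N^2$. By Lemma \ref{LA1}(1), $\|K''\|_1\leq C\beta$. Now $\langle\bar G_1-g,\bar G_2-g\rangle$ is the average, over the $N^2$ pairs, of the kernel $K'+K''$ centered in each argument. The centered terms from $K'$ are orthogonal. Therefore
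\[
\E|\langle\bar G_1-g,\bar G_2-g\rangle|\leq\|K'\|_2/N+4\|K''\|_1\leq Cs .
\]
Lemma \ref{LA1}(3) with $Z=\bar G_1-g$ gives $\E|\langle\bar G_1-g,g\rangle|\leq C|g|\sqrt s$, and the same holds for $\bar G_2$. Together with \eqref{HH}, this shows
\begin{equation}\label{good}
\E|\langle\bar G_1,\bar G_2\rangle-\theta|\leq C(s+\sqrt{\theta s}),\qquad\E|\langle\bar H_1,\bar H_2\rangle|\leq Cs .
\end{equation}

\emph{Step 3: the last two terms.} Let $\beta(v)=\beta_{1/N}(\langle v,\tilde V\rangle)$. For every $t\geq0$,
\[
\E\,\beta(V)\I(V\in\mathcal{B})\leq t\,\P(V\in\mathcal{B})/N+\E(|K|-t)_+ .
\]
By \eqref{bad}, the left side is therefore at most $C\beta$. For each $i\leq N$, apply Lemma \ref{LA2} to $K_{i1},\ldots,K_{iN}$, conditionally on $V_i$, with $\gamma/\{2\log(2/\gamma)\}$ in place of $\gamma$. By \eqref{bad}, the probability that its conclusion fails for some $i$ with $V_i\in\mathcal{B}$ is at most $\gamma$. Outside this event,
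\[
|\langle\bar H_1,\bar V_2\rangle|\leq C\hat S\sum_{i\leq N}\I(V_i\in\mathcal{B})+\frac CN\sum_{i\leq N}\I(V_i\in\mathcal{B})\big\{\beta(V_i)+|\langle V_i,\mu\rangle|\big\}.
\]
The first sum has mean at most $C$, and the last term has mean at most $C(\beta+\sqrt{\theta\beta})$. By Markov's inequality, $|\langle\bar H_1,\bar V_2\rangle|\leq C(\hat S+\beta+\sqrt{\theta\beta})$ with probability at least $1-3\gamma$. The same holds for $\langle\bar V_1,\bar H_2\rangle$.

Finally, apply Markov's inequality at level $\gamma$ to both bounds in \eqref{good}, and note that $s\leq\hat S+\beta$ with probability at least $1-\gamma$. By \eqref{decomp}, with probability at least $1-9\gamma$,
\[
|\hat Q-\theta|\leq C\Big\{\hat S+\beta+\sqrt{\theta(\hat S+\beta)}\Big\}\leq\theta/2+C'(\hat S+\beta).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T31}}]
Under $\Hu$, Lemma \ref{L31} with $\theta=0$ and Lemma \ref{LA3}(1) give $\hat Q\leq C(\hat S+b_n)$ with probability at least $1-\alpha$. This fixes $C_1$. Under $\Hi$, the $K_{ij}$ are centered and uncorrelated, so
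\[
\E\hat Q^2=\E\hat S^2=N^{-2}\tr(\Sigma_1^2)\tr(\Sigma_2^2)\leq p^2/N^2,\qquad\|\hat M\|_m\leq\|A_1\|_m\|B_1\|_m\leq2p .
\]
Markov's inequality fixes $C_2\geq2$ and proves (1).

For (2), $r\leq2$ implies $\hat S\leq N^{-2}(\sum_{i,j}|K_{ij}|^r)^{1/r}$, and so $\|\hat S\|_r\leq\|K\|_rN^{2/r-2}$. By Lemma \ref{LA1}(1), $\beta_{1/N^2}(K)\leq2\|K\|_rN^{2/r-2}$. Apply Lemma \ref{L31} and Markov's inequality, each at level $\alpha/2$. With probability at least $1-\alpha$,
\[
\hat S\leq C\|K\|_rn^{2/r-2},\qquad\hat Q\geq Q/2-C\|K\|_rn^{2/r-2}.
\]
Both claims follow from \eqref{phiu} and \eqref{phii}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T32}}]
We first check that $b_n\leq\psi_{\mathrm u}$. For $m\leq4$ they are equal. For $4\leq m\leq6$, \eqref{nm} gives $c_n\leq n_m/n$ if $n\leq n_m$, and $\nu_n^2\leq n_m/n$ if $n\geq n_m$. For $m\geq6$, we have $c_n\leq p^{3/2}/n$ whenever $n^2\geq p$.

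For $m\leq6$, apply Theorem \ref{T31}(2) and Lemma \ref{LA3} with $r=1$, $r=(m+2)/4$ and $r=\min(m/2,2)$. These choices give the three terms of $\psi_{\mathrm u}$. For $m\geq6$, use $\mathcal{P}_m(1)\subset\mathcal{P}_6(1)$ with $r=1$ and $r=2$. This proves the upper bound.

For the lower bound with $m\geq6$, take $J=p$ in Lemma \ref{LA4}. For $m<6$ and $n\leq n_m$, take $J=\lfloor\min(p,c_n)\rfloor\geq1$. By \eqref{nm}, $n_m/n\geq J^{1/2+2/(m-2)}$, so the lemma gives $Q^*(\Hu)\geq cJ$. For $4\leq m<6$ and $n\geq n_m$, take $J=1$. For $m<4$ and $n\geq n_m$, we have $\nu_n\leq1$, and Lemma \ref{LA5} gives $Q^*(\Hu)\geq Q^*(\Hi)\geq c\nu_n^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T33}}]
The lower bound follows from Lemmas \ref{LA4} and \ref{LA5}. For $n\geq p$ they supply all three terms. For $n\leq p$, the term $p/n$ is at most $\min(p,a_n)$.

For the upper bound, recall that $Q\leq p$. It suffices to show that $\phi_{\mathrm i}$ accepts with probability at most $\alpha$ when $P\in\mathcal{P}_m(1)$ and
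\begin{equation}\label{sep}
Q\geq C\{p/n+a_n+\min(\nu_n,\nu_n^2)\}.
\end{equation}
Suppose first that $m<\infty$. If $\P(\hat M\leq C_2p)<\alpha$, we are done. Otherwise put $\ell=(2N)^{1/m}C_2p$. Then $\sum_i\min(|V_i|^m/\ell^m,1)\leq1$ with probability at least $\alpha$, and Lemma \ref{LA1}(2) gives
\[
\P(|V|>\ell)\leq C/N,\qquad\E|V|^m\I(|V|\leq\ell)\leq Cp^m .
\]
Let $V^0=V\I(|V|\leq\ell)$, and let $K^0,\hat Q^0,\hat S^0$ be the corresponding kernel and statistics. Lemmas \ref{LA3}(3) and \ref{LA1}(1) give
\[
\beta_{1/N^2}(K^0)\leq Cp^{2m/(m+1)}N^{-2(m-1)/(m+1)}\leq Ca_n .
\]
Consider $D=\Sigma-\E V^0=\E\,AB'\I(|V|>\ell)$. By H\"older's inequality, its nuclear norm is at most $\|V\|_{m/2}(C/N)^{1-2/m}\leq C\nu_n$. Its operator norm is at most its nuclear norm, and also at most $1$ by the Cauchy--Schwarz inequality. Since $|D|^2$ is at most the product of the two norms,
\[
|D|^2\leq C\min(\nu_n,\nu_n^2).
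\]
For $m=\infty$ take $V^0=V$. The last two displays then hold by Lemma \ref{LA3}(1) and because $D=0$.

If $\phi_{\mathrm i}$ accepts, then $V_i^0=V_i$ for all $i$, and hence $\hat Q^0,\hat S^0\leq C_2p/n$. Suppose that, in addition, the conclusion of Lemma \ref{L31} holds for the $V_i^0$ with $\eta=\alpha$. Then $|\E V^0|^2\leq C(p/n+a_n)$. Since $Q\leq2|\E V^0|^2+2|D|^2$, this contradicts \eqref{sep} when the constant there is large enough. So acceptance has probability at most $\alpha$.
\end{proof}

We now check the two claims made after Corollary \ref{C31}. Each construction in Lemmas \ref{LA4} and \ref{LA5} uses only multiples of sign vectors, or only multiples of coordinate vectors. In the second case, apply the discrete Hartley matrix, which is orthogonal and has entries bounded by $\sqrt{2/p}$. Then every coordinate of $X$ is at most $\sqrt{2/p}\,|X|$ in absolute value, and likewise for $Y$. This proves the first claim. For the second, add independent sign vectors to $X$ and $Y$ and divide by $2$. This preserves $\mathcal{P}_m(1)$ and both null hypotheses, divides $Q$ by $16$, and cannot increase total variation.

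\begin{proof}[\textbf{Proof of Corollary \ref{C31}}]
Let $m\leq6$ and $1/2<\gamma<m/(m-2)$. Then $\psi_{\mathrm u}=c_n\geq p^{3/2}/n$ for large $p$. Each of $p/n$, $a_n$ and $\nu_n$ is smaller by a power of $p$. For $a_n$ this follows from \eqref{abc}, and for $\nu_n$ from \eqref{nm} and $1/m<2/(m+2)$. Now let $m>6$ and $\gamma>1/2$. Then $\psi_{\mathrm u}=p(p/n^2)^{1/2}$. The claim follows from $(m-1)/(m+1)>1/2$ and from $\min(\nu_n,\nu_n^2)\leq\nu_n^{m/(m-2)}=n_m/n$, where $m/(m-2)<3/2$. For $m=\infty$ and $n\geq\sqrt p$, we have $\psi_{\mathrm i}\asymp p/n+p^2/n^2$, which gives the stated ratio.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T34}}]
Part (1) follows from Lemma \ref{LA6}. For (2), let $(X^0_i,Y^0_i)$ be a sample from the law in that lemma, and let $Z_1,\ldots,Z_n$ be i.i.d.\ $\mathcal{N}(0,I_p)$. We use the theorem of Jiang and Li (2015) and Bubeck et al. (2016): if $n^3/p\to0$, then the total variation distance between $(Z_i'Z_j)$ and $\mathsf{M}$ tends to zero. Hence the pairs of Gram matrices of $\{(X_i^0,Y_i^0)\}$ and of $\{(Z_i,Z_i)\}$ are at distance $o(1)$.

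Let $O_1,O_2$ be independent Haar matrices. Two lists of vectors with the same Gram matrix differ by an orthogonal map. So the conditional law of a Haar-rotated list depends only on its Gram matrix. It follows that $\{(O_1X_i^0,O_2Y_i^0)\}$ and $\{(O_1Z_i,O_2Z_i)\}$ are at total variation distance $o(1)$.

Let $E_i,E_i^*$ be independent $\mathcal{N}(0,I_p)$ vectors. Let $F_i,F_i^*$ be independent $\mathcal{N}(0,I_p)$ vectors conditioned to have norm at most $2\sqrt p$. The two collections are at distance $O(n/p)$. Therefore the samples
\begin{align}
&\big(\sqrt\delta\,O_1Z_i+\sqrt{1-\delta}\,E_i,\ \ \sqrt\delta\,O_2Z_i+\sqrt{1-\delta}\,E_i^*\big)_{i\leq n},\label{altmix}\\
&\big(\sqrt\delta\,O_1X_i^0+\sqrt{1-\delta}\,F_i,\ \ \sqrt\delta\,O_2Y_i^0+\sqrt{1-\delta}\,F_i^*\big)_{i\leq n}\label{nullmix}
\end{align}
are at distance $o(1)$, uniformly in $\delta$. Given $O_1,O_2$, the sample \eqref{altmix} is i.i.d.\ from $G_{\delta,O_1O_2'}$, and $O_1O_2'$ is Haar distributed. Given $O_1,O_2$, the sample \eqref{nullmix} is i.i.d.\ from a centered law with $\Sigma=0$, variance matrices at most $144I_p$ and norms at most $\sqrt{6p}$. This law is in $\Hu$ for every $m$, which proves \eqref{nopower}.

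For the last assertion, fix $m<\infty$ and let $f(u)=\|u'X^0\|_m$. This is a seminorm with $f(u)^m\leq144(2p)^{(m-2)/2}|u|^m$, so it is Lipschitz with constant $Cp^{1/2-1/m}$. For $u$ uniform on the unit sphere, $\E f(u)^m=\E|X^0|^m\E|u_1|^m\leq C$. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives $\P\{f(u)>C\}\leq2\exp(-cp^{2/m})$. The same holds for $Y^0$. Take a union bound over the $2p$ rows of $O_1$ and $O_2$. With probability tending to one, all coordinates of the conditional law in \eqref{nullmix} then have $\|\cdot\|_m\leq C$. Discarding the other rotations changes \eqref{nopower} by $o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{C41}}]
Let $(X,Y)=(W^{-1/2}X^0,W^{-1/2}Y^0)$, with $(X^0,Y^0)$ from Lemma \ref{LA6}. Since $W\succeq I_p$, this law is in $\mathcal{P}_\infty(12)$, and it has $\Sigma=0$. The eigenvalues of $W\Sigma_k$ lie in $[0,144]$ and have sum at least $p/2$. This gives the trace conditions.

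The statistic of Huang and Song (2026) is
\[
\hat T_n=\sqrt{n(n-1)/2}\ \hat Q_n\big/(\hat V_x\hat V_y)^{1/2}.
\]
Here $\hat Q_n$ is a fixed bilinear form in the matrices $(X_i'WX_j)$ and $(Y_i'WY_j)$, and $\hat V_x,\hat V_y$ are the same form evaluated on each matrix with itself. With probability tending to one the two matrices are equal, and then $\hat Q_n=\hat V_x=\hat V_y$. Moreover, $\hat V_x$ is the average of $\{(X_i-X_j)'W(X_k-X_l)\}^2/4$ over distinct indices. This is almost surely positive when the Gram matrix has the law of $\mathsf{M}$, and hence positive with probability tending to one.
\end{proof}

\end{document}
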